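\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lma}{Lemma}
\newtheorem{assm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\V}{\mathbf{V}_R}
\newcommand{\B}{\mathbf{B}_R}

\title{When Wider Is Worse: The Window of Benign Overfitting\\ in ReLU Networks with Noisy Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Once a network is wide enough to interpolate its training data, further neurons are usually expected to help. Li, Zhou and Gretton proposed the opposite for two-layer ReLU networks with a random first layer and noisy training covariates: a variance of order $s/(nd)$ for $s$ neurons and $n$ samples in dimension $d=n^\alpha$. We determine the risk in their model, up to logarithmic factors, for binary covariates with exponentially decaying spectrum and small covariate noise. Matching upper and lower bounds show that it is the number of data clusters that the network resolves, divided by $n$. For each $D\in(0,1)$, one spectrum and noise level give the risk $\min\{s^D/n,1\}$. The narrowest interpolating networks then converge at a polynomial rate, which can be arbitrarily close to $n^{-1}$, while the infinitely wide network is inconsistent. Benign overfitting can thus end at any width $n^{1/D}$. We also characterize the risk curves of this family. On a log-log scale they are, to arbitrary accuracy, the nondecreasing curves of slope at most one between $1/d$ and $1$. The law $s/(nd)$ fails in general, in both directions, but it is the extreme member of this class.
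\end{abstract}

\section{Introduction}
Neural networks are routinely trained until they fit noisy labels exactly, and they often predict well nonetheless. This is known as \textit{benign overfitting} \cite{bartlett}. The double descent curve \cite{belkin} adds a message about width: the risk peaks at the narrowest network that interpolates, and falls as neurons are added.

For two-layer networks with a random first layer, the role of width has been studied along two lines. The first compares the network with its infinite-width kernel limit. Under hypercontractivity and spectral gap conditions, Mei, Misiakiewicz and Montanari \cite{mmm} show that the two have asymptotically the same error once the width $s$ is polynomially larger than the sample size $n$. For Gaussian features, the average interpolator equals the kernel interpolator \cite{jacot}, so finite width can only add error. Under a Gaussian universality ansatz, Simon et al.\ \cite{simon} show that with a tuned ridge more features are always better.

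The second line treats noise in the inputs as an implicit regularizer \cite{bunea,lss}. Our starting point is the work of Li, Zhou and Gretton \cite{lzg}, who train a ReLU network on noisy covariates in dimension $d=n^\alpha$ and test it on clean ones. They state that the variance has order $s/(nd)$. From this they conclude that a rate close to $n^{-1/2}$ is attainable, and that benign overfitting is lost before $s$ reaches $n^2$. Their argument compares the empirical feature covariance with a matrix of rank $d<n$, which cannot control its $n$-th eigenvalue, and we will see that the formula does not hold in general. It does raise questions that the first line leaves open. Can extra neurons destroy benign overfitting? At what width, and how quickly?

We answer these questions for the exponentially decaying spectra of \cite[Remark 1, case 2]{lzg}, taking binary covariates. Such data form a hierarchy of clusters. Our contributions are as follows.
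\begin{itemize}
\item Theorem \ref{thm:up} locates the interpolation threshold and bounds the \textit{variance} by the number of resolved clusters divided by $n$, at all widths above the threshold, including $s=\infty$. Theorem \ref{thm:low} gives a matching lower bound. Theorem \ref{thm:bias} shows that the \textit{bias} is no larger. All three hold up to logarithmic factors.
\item Corollary \ref{cor:geo} gives a fixed spectrum on which the risk is $\min\{s^D/n,1\}$, for any $D\in(0,1)$. To our knowledge, this is the first example in which interpolation with i.i.d.\ ReLU features converges at a polynomial rate while its kernel limit is inconsistent. It shows that the width $n^2$ can be replaced by any power above one, and the rate $n^{-1/2}$ by any power slower than $n^{-1}$.
\item Corollary \ref{cor:all} describes all risk curves in the family. The risk cannot go below $1/d$ or grow faster than linearly in $s$. The curve $s/(nd)$ meets both limits, and it is attained up to a factor $n^{\varepsilon}$.
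\end{itemize}

\subsection{Additional Related Work}
Other kinds of non-monotone risk curves are known. Adlam and Pennington \cite{adlam} find a second peak for the neural tangent kernel in a proportional limit. Xue et al.\ \cite{xue} observe a final ascent in the width under label noise and analyze it for random feature ridge regression. Kim \cite{kim} constructs features for which the correction of order $1/s$ to the kernel risk has either sign. Chen et al.\ \cite{chen} obtain arbitrary patterns of ascent and descent in linear regression by choosing a new distribution for each added feature. Corollary \ref{cor:all} is in their spirit, but our neurons are identically distributed and the data do not change with $s$.

In fixed dimension, interpolation with the Laplace kernel and with ReLU kernels is inconsistent \cite{rz,haas}. Haas et al.\ \cite{haas} restore consistency by adding a spike to the kernel or modifying the activation. Here the activation is unchanged. As in \cite{bartlett}, the label noise is absorbed by many directions that do not matter at test time. What is new is that the width decides how much of it they absorb.

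\section{Background}
\subsection{Shallow ReLU Network and the Interpolator}
Let $w_1,\dots,w_s\sim\mathcal N(0,I_d)$ be independent, let $\sigma(t)=\max\{t,0\}$, and define
\[
\z_x=s^{-1/2}\big(\sigma(w_1^Tx),\dots,\sigma(w_s^Tx)\big)^T .
\]
The pairs $(x_i,y_i)$, $i\le n$, are i.i.d., and the learner sees $y_i$ and a corrupted covariate $\tilde x_i=x_i+\xi_i$. Let $\Z,\Z_\xi\in\R^{n\times s}$ have rows $\z_{x_i}^T$ and $\z_{\tilde x_i}^T$. The minimum norm least squares (MNLS) estimator is $\tilde\beta=\Z_\xi^\dagger Y$. Its prediction at a clean point $x$ is
\[
\z_x^T\tilde\beta=p(x)^TY,\qquad p(x)=(\Z_\xi\Z_\xi^T)^\dagger\Z_\xi\z_x .
\]
It interpolates every label vector exactly when $\Z_\xi$ has rank $n$. For $s=\infty$, we replace each inner product $\z_x^T\z_{x'}$ by the arc-cosine kernel $\E_w\,\sigma(w^Tx)\sigma(w^Tx')$.

\subsection{Bias-Variance Decomposition}
Let $f_*$ be the regression function and $\sigma_0^2$ the label noise variance. Averaged over the label noise, the excess risk is $R(\tilde\beta)=\B+\V$, where
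\[
\B=\E_x\Big(f_*(x)-\sum_i p_i(x)f_*(x_i)\Big)^2,\qquad \V=\sigma_0^2\,\E_x\|p(x)\|^2 .
\]
Probabilities in our theorems refer to the $x_i$, $\xi_i$ and $w_k$, which are all independent.

\section{Main Results}
We work under four assumptions.

\begin{assm}\label{a1}
$y=f_*(x)+\epsilon$, where $\epsilon$ is independent noise with mean zero and fixed variance $\sigma_0^2>0$, and $f_*(x)=\E_w[\psi(w)\sigma(w^Tx)]$ with $\E_w\psi(w)^2\le1$.
\end{assm}
The target lies in the unit ball of the limiting kernel space. It is the same for every width, so that different widths can be compared.

\begin{assm}\label{a2}
$d=\lfloor n^\alpha\rfloor$ for a fixed $\alpha\in(0,1)$.
\end{assm}

\begin{assm}\label{a3}
$x=\Sigma^{1/2}u$, where $u$ is uniform on $\{-1,1\}^d$ and $\Sigma=\mathrm{diag}(a_1^2,\dots,a_d^2)$. Here $a_1=1$ and $\rho_0\le a_{j+1}/a_j\le\rho_1$ for fixed $0<\rho_0\le\rho_1<1/2$. The $a_j$ may depend on $n$.
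\end{assm}
Fixing $u_1,\dots,u_j$ splits the data into $2^j$ \textit{clusters of level $j$}, each of diameter about $a_j$. We count the clusters at resolution $h$ by $N(h)=2^{\#\{j:\,a_j\ge h\}}$. Two scales matter:
\[
\delta=a_m,\quad m=\lfloor\log_2(n/d)\rfloor;\qquad\qquad h_0=a_{j_n},\quad j_n=\lfloor\log_2 n\rfloor .
\]
A cluster of diameter $\delta$ holds about $d$ training points, and one of diameter $h_0$ holds about one.

\begin{assm}\label{a4}
$\xi_i\sim\mathcal N(0,\sigma_\xi^2I_d)$, and $\tau=d\sigma_\xi^2\in[n^{-K},1]$ for a fixed $K$. Put
\[
\nu=\tau\delta,\qquad \ell=\max\{j\le j_n:\ n2^{-j}a_j^3\ge\nu\},\qquad h_\xi=a_\ell .
\]
We require $\tau\le h_\xi^2$.
\end{assm}
We will see that the covariate noise acts as a ridge penalty $\nu$, and that $h_\xi$ is the bandwidth belonging to this penalty. The requirement says that the noise moves a point by less than this bandwidth. It holds whenever $\nu\le h_0^3$, in which case $h_\xi=h_0$, and it continues to hold for a polynomial range of larger noise levels.

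Our bounds are expressed through
\[
s_*=\frac d\delta,\qquad N_s=N\big(\max\{1/s,\,h_\xi\}\big),\qquad L=\log n .
\]
Note that $s_*\ge n/4$. Throughout, $c,C>0$ depend only on $\alpha,\rho_0,\rho_1,K$, and $n$ is sufficiently large.

\subsection{Variance}
The first theorem (proof in Appendix \ref{app:up}) identifies $s_*$ as the interpolation threshold and bounds the variance beyond it.

\begin{theorem}\label{thm:up}
Under Assumptions \ref{a1}--\ref{a4}, let $L^Cs_*\le s\le\infty$. With probability at least $1-C/L$, the MNLS estimator interpolates and
\[
\V\le L^C\sigma_0^2\,\max\Big\{1,\frac{h_0^3}{\nu}\Big\}\,\frac{N_s}{n}.
\]
If instead $s\le L^{-C}s_*$, then $\Z_\xi$ has rank less than $n$ with the same probability.
\end{theorem}

\paragraph{Remark 1} A ReLU neuron is linear on every cluster that its hyperplane misses, and about $sh$ hyperplanes meet a cluster of diameter $h$. Inside a typical cluster of diameter below $1/s$, the whole network is therefore linear. There it can fit the label noise only through the $d$ directions of the covariate noise, and these are absent from a clean test point. The prediction behaves like a local linear fit over the cluster. More neurons mean smaller clusters and less averaging. The same picture explains $s_*$: a cluster with many more than $d$ points needs as many hyperplanes as it has points.

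\subsubsection{Lower Bound}
The next theorem (proof in Appendix \ref{app:low}) shows that the upper bound is tight when $\nu\ge h_0^3$. Its second part loses no logarithm in the variance, which is needed to conclude inconsistency.

\begin{theorem}\label{thm:low}
Under Assumptions \ref{a1}--\ref{a4}, let $L^Cs_*\le s\le\infty$.
\begin{enumerate}
\item[(a)] With probability at least $1-C/L$, we have $\V\ge L^{-C}\sigma_0^2N_s/n$.
\item[(b)] If $\nu\le h_0^3$ and $s\ge L^C/h_0$, then for each $\eta>0$ there is $c_\eta>0$ such that $\V\ge c_\eta\sigma_0^2$ with probability at least $1-\eta$.
\end{enumerate}
\end{theorem}

\subsection{Bias}
The bias obeys the same upper bound as the variance (proof in Appendix \ref{app:bias}).

\begin{theorem}\label{thm:bias}
Under Assumptions \ref{a1}--\ref{a4}, let $L^Cs_*\le s\le\infty$. With probability at least $1-C/L$, we have $\B\le L^C\max\{1,h_0^3/\nu\}N_s/n$.
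\end{theorem}

\subsection{The Excess Learning Risk as a Function of the Width}
Write $A\approx B$ if $L^{-C}\le A/B\le L^C$ with probability tending to one. The three theorems give
\begin{equation}\label{eq:law}
R(\tilde\beta)\approx\V\approx \frac{N_s}{n}\qquad\text{whenever }\nu\ge h_0^3\text{ and }L^Cs_*\le s\le\infty .
\end{equation}
We draw two consequences (proofs in Appendix \ref{app:cor}).

\begin{cor}\label{cor:geo}
Fix $D\in(0,1)$ and let $\Sigma$ have eigenvalues $4^{-(j-1)/D}$. Then $s_*\asymp d(n/d)^{1/D}$. Let $L^Cs_*\le s\le\infty$.
\begin{enumerate}
\item[(i)] Choose the noise so that $\nu=h_0^3$, which gives $\sigma_\xi^2\asymp d^{-\zeta}$ with $\zeta=1+\frac1D+\frac2{\alpha D}$. Then
\[
R(\tilde\beta)\approx\V\approx\min\{s^D/n,\,1\}.
\]
The risk is $\approx d^{-(1-D)}$ at $s=\lceil L^Cs_*\rceil$. It is bounded away from zero in probability for $L^Cn^{1/D}\le s\le\infty$.
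\item[(ii)] At a larger admissible noise level, $R(\tilde\beta)\approx d^{-1/(1+D)}$ for all these widths.
\end{enumerate}
\end{cor}

For $D=1/2$, part (i) gives the risk $\sqrt s/n$ between the widths $n^2/d$ and $n^2$. A loss of benign overfitting at $n^2$, as envisaged in \cite{lzg}, can therefore occur. Other values of $D$ move it to any power of $n$ above one, and in part (ii) it never occurs. With $\alpha$ near one and $D$ near zero, both parts give rates arbitrarily close to $n^{-1}$. This does not conflict with the minimax rate $n^{-1/2}$, which is a worst case over covariate distributions.

The case $D=1/2$ also shows that neither variance bound of \cite{lzg} holds for exponential spectra. At $s=n^2$, the variance is $\approx1$, whereas $s/(nd)=n/d$. Near $s=n^2/d$, the variance is $\approx d^{-1/2}$, which is polynomially larger than $s/(nd)$ if $\alpha>2/3$.

\paragraph{Remark 2} Part (i) is invisible to Gaussian equivalence. Replace the neurons by i.i.d.\ centered Gaussian processes with the same kernel, and let $\mathbf K$ be the kernel matrix of the $\tilde x_i$. Then $p(x)$ is the least squares estimate, from $s$ observations, in a Gaussian linear model whose coefficient vector is the kernel weight vector $p_\infty(x)$. If $\Gamma_\infty(x)$ is the residual variance of that model, then for $s>n+1$
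\[
\E\|p(x)\|^2=\|p_\infty(x)\|^2+\frac{\Gamma_\infty(x)\,\mathrm{Tr}(\mathbf K^{-1})}{s-n-1}.
\]
The expected variance of the Gaussian model thus decreases with $s$ and, by Theorem \ref{thm:low}(b), stays bounded away from zero. The variance of the ReLU network starts polynomially small and increases.

\begin{cor}\label{cor:all}
\begin{enumerate}
\item[(i)] The function $s\mapsto N_s/n$ in \eqref{eq:law} is nondecreasing, takes values in $[1/(2d),1]$, and at most doubles when $s$ doubles.
\item[(ii)] Conversely, let $g:[1,\kappa_{\max}]\to[-\alpha,0]$ be nondecreasing and $1$-Lipschitz, and let $\varepsilon>0$. There are a spectrum and a noise level satisfying Assumptions \ref{a3} and \ref{a4} with the following property. For every $\kappa\in[1+\varepsilon,\kappa_{\max}]$, with probability tending to one, the network of width $\lceil n^\kappa\rceil$ interpolates and
\[
n^{g(\kappa)-\varepsilon}\le\V\le R(\tilde\beta)\le n^{g(\kappa)+\varepsilon}.
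\]
\end{enumerate}
\end{cor}
The choice $g(\kappa)=\kappa-1-\alpha$ on $[1,1+\alpha]$ is the law $s/(nd)$. It starts at the lowest value and climbs at the highest speed that part (i) permits.

\section{Discussion}
On hierarchically clustered data, the width of a ReLU network acts as an inverse bandwidth even while the network interpolates. Covariate noise supplies a second bandwidth, and the larger of the two determines the risk. When the noise is small, the narrowest interpolating networks are the best up to logarithms, and the kernel limit is the worst.

Our analysis has limitations. It uses binary covariates and an eigenvalue ratio below $1/4$, so that a hyperplane meets few clusters at each level. We make no claim about polynomial spectra or Gaussian covariates, and the floor $1/d$ is proved only within our family. The bounds match up to logarithms, and only for $\nu\ge h_0^3$. For smaller noise they differ by the factor $h_0^3/\nu$. Noise above the range of Assumption \ref{a4}, and training of the first layer, are not covered.

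\appendix
\section{Notation and Preliminaries}
We write $A\lesssim B$ for $A\le L^CB$. A quantity is \textit{negligible} if it is eventually smaller than every power of $1/n$. An event holds \textit{with overwhelming probability} (w.o.p.) if its complement has negligible probability. The concentration inequalities we use are stated in Appendix \ref{app:conc}.

\paragraph{Scales.} Let $\bar\nu=\max\{\nu,h_0^3\}$. Then
\begin{equation}\label{eq:scales}
\bar\nu\le n2^{-\ell}a_\ell^3\le C\bar\nu,\qquad n2^{-\ell}a_\ell\le C\delta,\qquad \sqrt\tau\le h_\xi\le n^{-c}\delta,\qquad n\tau\le C .
\end{equation}
The first claim follows from the definition of $\ell$, and the second from $\bar\nu\le a_\ell^2\delta$. The second gives $d\,2^{m-\ell}a_\ell/a_m\le C$, hence $\ell\ge m+cL$, which proves the third. Finally, $n\tau\le(n2^{-\ell}a_\ell)(2^\ell a_\ell)\le C$.

\paragraph{Two reductions.} Except in the rank deficiency claim of Theorem \ref{thm:up}, we assume that $s\le n^{K'}$ for a large integer constant $K'$, and that $a_j=0$ for $j>r:=\lceil L^2\rceil$. The noise keeps all $d$ coordinates, and all cluster levels used below are $O(L)$.

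To justify this, note that Lemma \ref{lma:key} gives $\Z_\xi\Z_\xi^T\succeq n^{-C}I$ w.o.p.\ in the reduced model, with $C$ independent of $K'$. Restoring the $a_j$ with $j>r$ changes the features and $f_*$ negligibly. For $s\ge n^{K'}$, Bernstein's inequality shows that w.o.p.\ all entries of $\Z_\xi\Z_\xi^T$ and $\Z_\xi\z_x$, for all $2^d$ points $x$, are within $n^{1-K'/2}$ of their values at $s=\infty$. For large $K'$, the two reductions therefore change each $p(x)$ by at most $n^{-2}$ in norm. Since $|f_*|\le2$, this affects none of our bounds.

\paragraph{Clusters.} A cluster $Q$ of level $j$ has center $\mu_Q=(a_1u_1,\dots,a_ju_j,0,\dots,0)$. We write $i\in Q$ if $x_i\in Q$, and $i\in\pm Q$ if $x_i\in Q\cup(-Q)$. The number of training points in $Q$ is $n_Q$, and $Q_j(x)$ is the level-$j$ cluster containing $x$. By sign symmetry, in statements about a single test point we may take $x=(a_1,a_2,\dots)$.

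Let $J_0=\lfloor\log_2(n/L^5)\rfloor$, so that $2^{J_0}\gtrsim n$ and $a_{J_0}\lesssim h_0$. By Gaussian tail bounds and Lemma \ref{lma:chernoff}, the following event $\Omega$ holds w.o.p.
\begin{itemize}
\item For all $i,k$, we have $\|\xi_i\|\le2\sqrt\tau$, $\|w_k\|_\infty\le L$ and $|w_k^T\xi_i|\le L\sqrt\tau$.
\item Every cluster $Q$ of level $j\le J_0$ has $\frac12n2^{-j}\le n_Q\le2n2^{-j}$. The vectors $(1,u_{i,j+1},\dots,u_{i,r})$, $i\in Q$, have empirical second moment matrix $\succeq I/2$.
\end{itemize}
On $\Omega$, least squares represents each point $x'$ of such a cluster by \textit{local weights} $b=b^j(x')$ supported on $Q$:
\begin{equation}\label{eq:local}
\sum_ib_ix_i=x',\qquad \|b\|^2\le 2r/n_Q\lesssim 2^j/n,\qquad\|b\|_1\le\sqrt{2r}.
\end{equation}
The cluster $Q_*=Q_{m-4}(x)$ contains between $8d$ and $64d$ training points.

For a generic neuron $w$, we write $w(l)$ for its coordinates and $\omega=(w(2),\dots,w(d))$. If $v$ has first coordinate $\pm1$, then
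\begin{equation}\label{eq:anti}
\Pb\big(|w^Tv|\le t\mid\omega\big)\le t .
\end{equation}
We say that $w$ \textit{meets} a level-$j$ cluster $Q$ if $|w^T\mu_Q|\le La_j$. Suppose $\|w\|_\infty\le L$, and recall that $\sum_{l>j}a_l\le a_j$. If $w$ does not meet $Q$, then $w^Tx'$ has constant sign on $Q$. If it does, then $|w^Tx'|\le2La_j$ on $Q$, and $w$ meets every cluster containing $Q$.

\section{Proof of Theorem \ref{thm:up}}\label{app:up}
Define
\[
\Gamma(x)=\|\z_x-\Z_\xi^Tp(x)\|^2,\qquad
\Lambda(x)=\min\big\{\bar\nu\|b\|^2+\|\z_x-\Z^Tb\|^2:\ b\text{ supported on }Q_*\big\}.
\]
We control the weights by a residual and a smallest eigenvalue, a familiar device in scattered data approximation \cite{wendland}.

\begin{proof}
Lemma \ref{lma:key} with $J=m+5$ gives $\Z_\xi\Z_\xi^T\succeq c\nu I$ w.o.p., so the estimator interpolates. The vector $\Z_\xi^Tp(x)$ is the orthogonal projection of $\z_x$ on the row space of $\Z_\xi$. Hence, for every $v\in\R^n$,
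\[
\|\z_x-\Z_\xi^Tv\|^2\ge\Gamma(x)+c\nu\|p(x)-v\|^2,
\]
and so
\[
\Gamma(x)+\nu\|p(x)\|^2\le C\big(\nu\|v\|^2+\|\z_x-\Z_\xi^Tv\|^2\big).
\]
By Lemma \ref{lma:noise}, w.o.p.\ some $v$ makes the right side $\lesssim\Lambda(x)$. The choice $v=0$ bounds it by $CL^2$ on $\Omega$, so the exceptional event of that lemma contributes negligibly to the expectation. Lemma \ref{lma:clean}, Fubini's theorem and Markov's inequality now give, with probability at least $1-C/L$,
\begin{equation}\label{eq:both}
\E_x\big[\Gamma(x)+\nu\|p(x)\|^2\big]\lesssim\bar\nu N_s/n .
\end{equation}
This proves the variance bound.

Now let $s\le L^{-C}s_*$, and fix a cluster $Q$ of level $m-4$. By \eqref{eq:scales}, w.o.p.\ every neuron with $|w_k^T\mu_Q|>2La_{m-4}$ has constant sign on the points $\tilde x_i$, $i\in Q$. Restricted to these rows, its column of $\Z_\xi$ lies in the column space of the matrix $(\tilde x_i^T)_{i\in Q}$, which has dimension at most $d$. The number of other neurons is binomial with mean at most $2sLa_{m-4}\le d/6$, so it is at most $d$ w.o.p. These $n_Q\ge8d$ rows therefore have rank at most $2d$.
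\end{proof}

The next lemma is the main step. It bounds the Gram matrix from below without comparing it with its infinite-width limit. We discard the neurons that split very small clusters, and apply a leverage argument in the style of \cite{avron} to the rest.

\begin{lma}\label{lma:key}
Let $m+5\le J\le j_n$, $a_J\ge L^2\sqrt\tau$ and $s\ge L^C(s_*+1/a_J)$. For a fixed test point $x$, w.o.p.\ every $p\in\R^n$ satisfies
\[
\|\Z_\xi^Tp\|^2\ge c\nu\|p\|^2,\qquad
\|\z_x-\Z_\xi^Tp\|^2\ge c\,a_J^3\Big(1-\sum_{i\in\pm Q_J(x)}|\tilde x_{i1}|\,p_i\Big)^2 .
\]
\end{lma}

\begin{proof}
Condition on training data that satisfy the conditions in $\Omega$ not involving the neurons. Add the test point as $x_0=\tilde x_0=x$. In this proof, all clusters have $u_1=1$.

Put $\bar x_i=\tilde x_i/\tilde x_{i1}$. The vector $\bar x_i-u_{i1}x_i$ has first coordinate zero and norm at most $C\sqrt\tau$. For $v\in\R^{n+1}$, put $\bar v_i=|\tilde x_{i1}|v_i$. Since $\sigma(-t)=\sigma(t)-t$,
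\[
F_v(w):=\sum_{i=0}^nv_i\sigma(w^T\tilde x_i)=\sum_{i=0}^n\bar v_i\sigma(w^T\bar x_i)-w^TS,\qquad S=\sum_{i:\,u_{i1}=-1}\bar v_i\bar x_i .
\]
Define $\mathcal E_0=\|S\|^2$ and, for $1\le j\le J$,
\[
A_Q=\sum_{i\in\pm Q}\bar v_i,\qquad T_Q=\sum_{i\in\pm Q}\bar v_i(\bar x_i-\mu_Q),\qquad
\mathcal E_j=\sum_{Q\text{ of level }j}\big(a_j^3A_Q^2+a_j\|T_Q\|^2\big).
\]
These sums include the index $0$.

\medskip\noindent\textit{Step 1: the noise gives a ridge.} At level $m+5$, each pair $\pm Q$ contains at most $d/4$ training points. The coordinates of $T_Q$ beyond $r$ equal those of $\sum_{i\in\pm Q,\,i\ge1}u_{i1}v_i\xi_i$. By Lemma \ref{lma:gauss}, w.o.p.\ over the noise,
\begin{equation}\label{eq:ridge}
\mathcal E_{m+5}\ge c\nu\sum_{i\ge1}v_i^2\qquad\text{for all }v .
\end{equation}
We condition on this too.

\medskip\noindent\textit{Step 2: good neurons.} Call $w$ \textit{typical} if $\|w\|_\infty\le L$ and, for all $i$,
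\[
|w^T(\bar x_i-u_{i1}x_i)|\le L\sqrt\tau,\qquad\Big|\sum_{l>r}w(l)\bar x_{il}\Big|\le L\sqrt\tau .
\]
This holds w.o.p., and apart from $|w(1)|\le L$ it depends only on $\omega$. Let
\[
\Delta_j=\sum_{l>j}a_l|w(l)|+L\sqrt\tau ,
\]
and say that $w$ \textit{cuts} a level-$j$ cluster $Q$ if $|w^T\mu_Q|\le\Delta_j$. The parent of a cut cluster is cut. For typical $w$ and $j\le J$, we have $\Delta_j\le2La_j$. If moreover $Q$ is not cut, then $w^T\bar x_i$ has the sign of $w^T\mu_Q$ for all $i\in\pm Q$.

Call $w$ \textit{good} if it is typical, cuts no cluster of level $J$, and cuts at most $L^3$ clusters of lower levels. We claim that good neurons satisfy
\begin{equation}\label{eq:lev}
F_v(w)^2\lesssim(s_*+1/a_J)\max_{0\le j\le J}\mathcal E_j .
\end{equation}
There are at most $L^3+1$ maximal uncut clusters. Their pairs $\pm Q$ partition the indices, and
\[
F_v(w)=-w^TS+\sum_{Q\text{ maximal uncut}}\one\{w^T\mu_Q>0\}\big(A_Q\,w^T\mu_Q+w^TT_Q\big).
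\]
First, $(w^TS)^2\le L^2d\,\mathcal E_0$. A maximal uncut $Q$ of level $j$ has a cut parent or has $j=1$. In both cases $|w^T\mu_Q|\le CLa_j$, so $(A_Qw^T\mu_Q)^2\lesssim\mathcal E_j/a_j$. If $j\le m+5$, then $(w^TT_Q)^2\le L^2d\|T_Q\|^2\lesssim s_*\mathcal E_j$. If $j>m+5$, we treat the first $r$ coordinates and the others separately. As $\pm Q$ contains at most $d/4$ training points, \eqref{eq:ridge} gives
\[
(w^TT_Q)^2\le2L^2r\|T_Q\|^2+CL^2\tau d\sum_{i\ge1}v_i^2\lesssim\mathcal E_j/a_j+s_*\mathcal E_{m+5}.
\]
This proves \eqref{eq:lev}.

\medskip\noindent\textit{Step 3: good neurons detect every level.} We claim that
\begin{equation}\label{eq:sweep}
\E_w\big[F_v(w)^2\,\one\{w\text{ good}\}\big]\ge c\,\mathcal E_j,\qquad 0\le j\le J .
\end{equation}
By Gaussian anti-concentration, any event $G$ and vector $T$ satisfy
\begin{equation}\label{eq:small}
\E[\one_G(w^TT)^2]\ge c\,\Pb(G)^3\|T\|^2 .
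\end{equation}
With probability at least $c$, the neuron is typical, $\Delta_1\le2$ and $w(1)\in[-4,-3]$. It then cuts nothing, and $F_v(w)=-w^TS$. This settles $j=0$.

Let $j\ge1$, and fix $Q$ of level $j$. For $2\le l\le j'\le j$, there are $2^{j'-l}$ clusters $Q'$ of level $j'$ whose signs first differ from those of $Q$ at coordinate $l$. They satisfy $\|\mu_{Q'}-\mu_Q\|\ge2a_l$. Hence, for $t>0$,
\begin{equation}\label{eq:count}
\E\,\#\big\{Q'\not\supseteq Q\text{ of level }j':|w^T(\mu_{Q'}-\mu_Q)|\le ta_{j'}\big\}\le\sum_{l\le j'}2^{j'-l}\frac{ta_{j'}}{a_l}\le\frac t{1-2\rho_1}.
\end{equation}
Let $\theta=(1-2\rho_1)/10$. Let $G_Q$ be the following event, which depends only on $\omega$:
\begin{enumerate}
\item[(1)] $|w^T(\mu_{Q'}-\mu_Q)|>5\theta a_j$ for every other cluster $Q'$ of level $j$;
\item[(2)] $\Delta_j\le\theta a_j$;
\item[(3)] over all levels $j'\le j$, at most $L^3$ clusters $Q'$ satisfy $|w^T(\mu_{Q'}-\mu_Q)|\le3La_{j'}$;
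\item[(4)] $\omega$ satisfies the conditions for typicality, and $|w^T\mu_Q-w(1)|\le C_1$.
\end{enumerate}
By \eqref{eq:count}, condition (1) has probability at least $1/2$. Condition (2) involves only coordinates beyond $j$, so it is independent of (1). As $L\sqrt\tau\le a_j/L$, its probability is at least $\Pb(\sum_{k\ge1}2^{-k}|g_k|\le\theta/2)>0$, where the $g_k$ are i.i.d.\ standard normal. Condition (3) fails with probability $O(1/L)$, by \eqref{eq:count} and Markov's inequality. For a large constant $C_1$, we conclude that $\Pb(G_Q)\ge c$.

Fix $\omega\in G_Q$, and vary $w(1)$ so that $t=w^T\mu_Q$ ranges over the two intervals $\theta a_j<|t|<2\theta a_j$. By (1) and (2), no cluster of level $j$ is cut. By (3) and (4), the neuron is then good, and the density of $w(1)$ is at least $c$. Every level-$j$ cluster other than $Q$ stays on the same side of the hyperplane for both intervals. So $F_v$ equals an affine function $q(t)$ on the left interval, and equals $q(t)+A_Qt+w^TT_Q$ on the right one. Here $w^TT_Q$ depends only on $\omega$, since $T_Q$ has first coordinate zero. Equivalence of norms on affine functions, after rescaling, gives
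\[
\int_{\theta a_j<|t|<2\theta a_j}F_v^2\,dt\ge c\big(a_j^3A_Q^2+a_j(w^TT_Q)^2\big).
\]
By (1), these ranges of $w(1)$ are disjoint for the different $Q$ with $\omega\in G_Q$. Summing over $Q$, averaging over $\omega$ and using \eqref{eq:small} proves \eqref{eq:sweep}.

\medskip\noindent\textit{Step 4: sampling.} Let $\phi(w)=(\sigma(w^T\tilde x_i))_{i=0}^n\,\one\{w\text{ good}\}$ and $M=\E\,\phi\phi^T$. By \eqref{eq:lev} and \eqref{eq:sweep}, $\phi\phi^T\preceq BM$ with $B\lesssim s_*+1/a_J$. Apply Lemma \ref{lma:chernoff} to the whitened vectors on the range of $M$. It gives $s^{-1}\sum_k\phi(w_k)\phi(w_k)^T\succeq M/2$ w.o.p. Therefore
\[
\Big\|\sum_{i=0}^nv_i\z_{\tilde x_i}\Big\|^2\ge c\max_{j\le J}\mathcal E_j\qquad\text{for all }v .
\]
The first claim follows from $v=(0,p)$ and \eqref{eq:ridge}. The second follows from $v=(1,-p)$ and the term $a_J^3A_{Q_J(x)}^2$ of $\mathcal E_J$.
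\end{proof}

The next lemma bounds the cost of reproducing a test feature from clean training features. Most of the work concerns the rare test points that lie very close to a hyperplane.

\begin{lma}\label{lma:clean}
If $s\ge s_*$, then $\E[\Lambda(x)\one_\Omega]\lesssim\bar\nu N_s/n$.
\end{lma}

\begin{proof}
Let $k_j$ be the number of neurons that meet $Q_j(x)$. By \eqref{eq:anti}, $\E k_j\le sLa_j$. The local weights $b^j(x)$ reproduce all other neurons exactly. By \eqref{eq:local}, on $\Omega$,
\begin{equation}\label{eq:level}
\Lambda(x)\lesssim\bar\nu\,2^j/n+k_ja_j^2/s,\qquad m-4\le j\le J_0 .
\end{equation}
Taking $j=\min\{\ell,J_0\}$ and using \eqref{eq:scales} gives $\E[\Lambda\one_\Omega]\lesssim\bar\nu2^\ell/n+a_\ell^3\lesssim\bar\nu2^\ell/n$.

Write $N(1/s)=2^{j_s}$, so that $N_s=\min\{2^\ell,2^{j_s}\}$ and $j_s\ge m$. It remains to prove the bound $\bar\nu2^{j_s}/n$. We may assume $j_s\le J_0$, since otherwise $2^{j_s}\gtrsim2^\ell$. Let $T$ be the least $j\in[m-4,J_0]$ with $k_j=0$, and put $T=J_0$ if there is none. For $j>j_s$ we have $\Pb(T>j)\le sLa_j\le L2^{j_s+1-j}$. Hence
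\begin{equation}\label{eq:T}
\E\,2^T\lesssim2^{j_s}.
\end{equation}
Define $T_k\le T$ in the same way with neuron $k$ left out. Let $J_1=J_0-\lceil2\log_2L\rceil-1$, so that $a_{J_1}\ge2L^2a_{J_0}$ and $2^{J_1}\gtrsim n$. Call $k$ \textit{avoidable} if, among the coordinates $w_k(l)$ with $T_k<l\le J_1$, at least two exceed $1/L$ and at least two are below $-1/L$.

Suppose that $k$ is avoidable and $\Omega$ holds. Then $T_k<J_0$, so every other neuron is linear on $Q_{T_k}(x)$. Among the coordinates just described, choose two, $l$ and $l'$, at which $w_k$ has sign opposite to $w_k^Tx$. Let $x^l$, $x^{l'}$ and $x^{ll'}$ be obtained from $x$ by flipping one or both. These points lie in $Q_{T_k}(x)$, and $x=x^l+x^{l'}-x^{ll'}$. Each flip moves $w_k^Tx$ away from zero by at least $2a_{J_1}/L\ge4La_{J_0}$. Thus the level-$J_0$ clusters of all three points lie on the same side of the hyperplane of $w_k$ as $x$. It follows that
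\[
b=b^{J_0}(x^l)+b^{J_0}(x^{l'})-b^{J_0}(x^{ll'})
\]
satisfies $\Z^Tb=\z_x$ and $\|b\|^2\lesssim2^{J_0}/n$.

Let $k^\circ$ count the neurons that meet $Q_{J_0}(x)$ and are not avoidable. On $\Omega$,
\begin{equation}\label{eq:avoid}
\Lambda(x)\lesssim\bar\nu\,2^T/n+k^\circ h_0^2/s .
\end{equation}
Indeed, if $k_{J_0}=0$, this is \eqref{eq:level} with $j=T$. Otherwise $T=J_0$. Then either some neuron is avoidable and we use the vector $b$ above, or $k^\circ=k_{J_0}$ and we use \eqref{eq:level} with $j=J_0$.

The variable $T_k$ is independent of $w_k$. Given $T_k$, put $q=\max\{J_1-T_k,0\}\le2L$. The probability that $k$ is not avoidable is at most
\[
2(q+1)(1/2+1/L)^{q-1}\lesssim2^{-q}\lesssim2^{T_k}/n .
\]
Avoidability does not depend on $w_k(1)$. So \eqref{eq:anti} and \eqref{eq:T} give $\E k^\circ\lesssim sh_02^{j_s}/n$. Taking expectations in \eqref{eq:avoid} and using $h_0^3\le\bar\nu$ completes the proof.
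\end{proof}

The last lemma of this section passes from clean to noisy training features.

\begin{lma}\label{lma:noise}
If $s\ge s_*$, then w.o.p.\ there is $v\in\R^n$ with $\bar\nu\|v\|^2+\|\z_x-\Z_\xi^Tv\|^2\lesssim\Lambda(x)$.
\end{lma}

\begin{proof}
All weight vectors in this proof are supported on $Q_*$. Let $n_*=n_{Q_*}\in[8d,64d]$, and let $\Xi\in\R^{n_*\times d}$ have rows $\xi_i^T$, $i\in Q_*$.

\medskip\noindent\textit{Step 1: weights that the clean features barely detect.} For each cluster $Q\subset Q_*$ of level $J_0$, impose on $b'$ the constraints $\sum_{i\in Q}b'_ix_i=0$ and $\sum_{i\in Q}b_i'\sigma(w_k^Tx_i)=0$ for the first $r$ neurons that meet $Q$ (or all of them, if there are fewer). These are at most $2r$ constraints on at least $L^5/2$ coordinates. The solutions form a space $U_0$ of dimension at least $n_*/2$.

By Lemma \ref{lma:chernoff}, w.o.p.\ each such $Q$ is met by at most $r+6sLa_{J_0}$ neurons. For $b'\in U_0$, only the entries of $\Z$ that pair a point with one of the remaining neurons meeting its cluster contribute to $\Z^Tb'$. The squares of these entries sum to at most
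\[
n_*\cdot6sLa_{J_0}\cdot(2La_{J_0})^2/s\lesssim n_*h_0^3 .
\]
This bounds the squared Frobenius norm of $\Z^T$ on $U_0$. Hence there is a subspace $U\subset U_0$ of dimension at least $n_*/4\ge2d$ on which $\|\Z^Tb'\|^2\lesssim h_0^3\|b'\|^2$. It does not depend on $\Xi$.

\medskip\noindent\textit{Step 2: cancelling the noise.} By Lemma \ref{lma:gauss}, w.o.p.\ $\|\Xi\|\le C\sqrt\tau$, and $\Xi^T:U\to\R^d$ has a right inverse of norm at most $C/\sqrt\tau$. Let $b$ attain $\Lambda(x)$. There is $b'\in U$ with $\|b'\|\le C\|b\|$ such that $v=b+b'$ satisfies $\Xi^Tv=0$. Moreover,
\[
\bar\nu\|v\|^2+\|\z_x-\Z^Tv\|^2\lesssim\Lambda(x).
\]

\medskip\noindent\textit{Step 3: the remainder.} It suffices to show that $\|(\Z_\xi-\Z)^Tv\|^2\lesssim\nu\|v\|^2$. Let $\chi=\one\{w^Tx>0\}$ and $\chi_i=\one\{w^Tx_i>0\}$. For $i\in Q_*$, write
\[
g_i(w):=\sigma(w^T\tilde x_i)-\sigma(w^Tx_i)-\chi\,w^T\xi_i=(\chi_i-\chi)w^T\xi_i+e_i(w).
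\]
Because $\Xi^Tv=0$, we have $\|(\Z_\xi-\Z)^Tv\|^2=s^{-1}\sum_k(g(w_k)^Tv)^2$.

Condition on the data, and let $\E'$ denote the expectation over $w$ restricted to the event that $\|w\|_\infty\le L$ and $\max_i|w^T\xi_i|\le L\sqrt\tau$. On that event,
\[
\|g(w)\|^2\lesssim d\tau,\qquad|e_i(w)|\le L\sqrt\tau\,\one\{|w^Tx_i|\le L\sqrt\tau\}.
\]
Fix a unit vector $q$. The vector $\sum_iq_i(\chi_i-\chi)\xi_i$ has norm at most $C\sqrt\tau$ and depends on $w$ only through its first $r$ coordinates. When these are bounded by $L$, it vanishes unless $w$ meets $Q_*$. Integrating the other coordinates first gives
\[
\E'\Big(\sum_iq_i(\chi_i-\chi)w^T\xi_i\Big)^2\le C\tau(rL^2+1)\cdot La_{m-4}\lesssim\nu .
\]
If $x_i$ and $x_{i'}$ first differ at coordinate $l$, then \eqref{eq:anti} gives
\[
\Pb\big(|w^Tx_i|\le L\sqrt\tau,\ |w^Tx_{i'}|\le L\sqrt\tau\big)\le L\sqrt\tau\,\min\{1,2L\sqrt\tau/a_l\}.
\]
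Let $\ell'=\min\{\ell,J_0\}$. For $l\le\ell'$ we have $\sqrt\tau/a_l\le2^{l-\ell'}$. By \eqref{eq:scales}, every absolute row sum of $\E'ee^T$ is therefore
\[
\lesssim\tau^{3/2}\Big(n2^{-\ell'}+\sum_{l\le\ell'}n2^{-l}2^{l-\ell'}\Big)\lesssim\tau\,a_\ell\,n2^{-\ell}\lesssim\nu .
\]
Thus $\|\E'gg^T\|\lesssim\nu$. On $\Omega$ all neurons lie in the restricting event, so Lemma \ref{lma:chernoff} gives w.o.p.
\[
\Big\|\frac1s\sum_kg(w_k)g(w_k)^T\Big\|\lesssim\nu+\frac{d\tau}s\le2\nu .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:low}}\label{app:low}
\begin{proof}
Let $n_J(x)$ be the number of training points in $\pm Q_J(x)$. On $\Omega$ and the event of Lemma \ref{lma:key}, the Cauchy--Schwarz inequality and $|\tilde x_{i1}|\le2$ give
\begin{equation}\label{eq:imp}
\Gamma(x)\le c\,a_J^3/4\quad\Longrightarrow\quad 16\,n_J(x)\,\|p(x)\|^2\ge1 .
\end{equation}
In this proof, probabilities include the draw of $x$. If $\Pb(\|p(x)\|^2\ge t)\ge1-\eta$, then by Markov's inequality $\V\ge\sigma_0^2t/2$ with probability at least $1-2\eta$.

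(a) By \eqref{eq:both} and \eqref{eq:scales}, with probability at least $1-C/L$ we have $\Gamma(x)\lesssim\bar\nu2^\ell/n\le h_\xi^3$. Let $J$ be the largest level with $a_J\ge L^{C_2}\max\{1/s,h_\xi\}$, for a large constant $C_2$. Since $h_0\le\max\{1/s,h_\xi\}\le n^{-c}\delta$, we have $m+5\le J\le J_0$. Lemma \ref{lma:key} applies, and the premise of \eqref{eq:imp} holds. On $\Omega$ we have $n_J(x)\le4n2^{-J}$. Hence $\|p(x)\|^2\ge c2^J/n\gtrsim N_s/n$.

(b) By Lemma \ref{lma:resid} below, $\Gamma(x)\le C_\eta h_0^3$ with probability at least $1-\eta$. Take $J=j_n-k$, with a constant $k$ so large that $ca_J^3/4\ge C_\eta h_0^3$. Lemma \ref{lma:key} applies, because $\tau\le h_0^3/\delta\le2h_0^2/d$. As $\E\,n_J(x)\le2^{k+2}$, we have $n_J(x)\le2^{k+2}/\eta$ with probability at least $1-\eta$. The claim follows from \eqref{eq:imp} after rescaling $\eta$.
\end{proof}

\begin{lma}\label{lma:resid}
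If $\nu\le h_0^3$, then for each $\eta>0$ there is $C_\eta$ such that $\Pb(\Gamma(x)>C_\eta h_0^3)\le\eta$.
\end{lma}

\begin{proof}
\textit{Step 1: a noisy test point.} We use the exchangeability of ridge leverage scores, as in \cite{mr}. Let $\xi$ be a fresh noise vector, and put $\zeta_0=\z_{x+\xi}$ and $\zeta_i=\z_{\tilde x_i}$. Given the neurons, these vectors are i.i.d. Let $G$ be their Gram matrix, and let $\gamma$ be the squared distance from $\zeta_0$ to the row space of $\Z_\xi$. For $t>0$, the Schur complement formula gives $[G(G+tI)^{-1}]_{00}\ge\gamma/(\gamma+t)$. For any subspace $H$ of dimension at most $M$,
\[
\mathrm{Tr}\,G(G+tI)^{-1}\le M+t^{-1}\sum_{i=0}^n\mathrm{dist}(\zeta_i,H)^2 .
\]
Let $\mathcal F$ be a fixed space of functions of $(x,\xi)$ with dimension $M$. Suppose that each function $\sigma(w^T(x+\xi))$ is approximated by some $f_w\in\mathcal F$, with mean squared error $\varepsilon$ over $(w,x,\xi)$. The vectors $s^{-1/2}(f_{w_k}(x,\xi))_k$ span a space $H$ of dimension at most $M$. By exchangeability,
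\begin{equation}\label{eq:loo}
\Pb(\gamma\ge t)\le2M/n+2\varepsilon/t .
\end{equation}

\noindent\textit{Step 2: the space $\mathcal F$.} Fix an integer $k$, put $J=j_n-k$, and choose an integer $q$ with $4^{-q}\le\rho_0/2$. Let $J(j)=J+q(J-j)$. Let $\mathcal F$ be spanned by
\begin{itemize}
\item $\one_Q(x)$ and $\one_Q(x)u_l$, for $Q$ of level $j\le J$ and $j<l\le J(j)$;
\item the $d$ coordinates of $\one_Q(x)\xi$, for $Q$ of level $m-k$.
\end{itemize}
Then $M\le C\sum_{j\le J}2^j(1+J-j)+d2^{m-k}\le C2^{-k}n$.

To approximate $\sigma(w^Tx)$, put $\Delta_j'=\sum_{l>j}a_l|w(l)|$, whose $L^3$ norm is at most $Ca_j$. Let $j$ be the first level with $|w^T\mu_{Q_j(x)}|>\Delta'_j$. If $j\le J$, use $\one\{w^T\mu_{Q_j(x)}>0\}\sum_{l\le J(j)}w(l)a_lu_l$, and otherwise use zero. This function belongs to $\mathcal F$. Its error is at most $\Delta'_{J(j)}$ in the first case and $2\Delta'_J$ in the second. By \eqref{eq:anti}, given $\omega$, the stopping level exceeds $j$ with probability at most $\Delta'_j$. By H\"older's inequality, the mean squared error is at most
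\[
C\sum_{j\le J}a_ja_{J(j)}^2+Ca_J^3\le Ca_J^3\sum_{j\le J}(4^{-q}/\rho_0)^{J-j}\le C_kh_0^3 .
\]

For the noise we use the following estimate, valid for $\|v\|\ge1$:
\begin{equation}\label{eq:cone}
\E_w\big[(w^Tv')^2\,\one\{|w^Tv|\le|w^Tv''|\}\big]\le C\|v'\|^2\|v''\| .
\end{equation}
It holds because the event has probability at most $C\|v''\|$ and, being a cone, is independent of the length of the projection of $w$ on the span of $v,v',v''$.

With $\mu=\mu_{Q_{m-k}(x)}$, approximate $\sigma(w^T(x+\xi))-\sigma(w^Tx)$ by $\one\{w^T\mu>0\}w^T\xi\in\mathcal F$. The error is at most $|w^T\xi|$. It vanishes unless $|w^T\mu|\le|w^T(x-\mu)|$ or $|w^T\mu|\le|w^T(x+\xi-\mu)|$. By \eqref{eq:cone}, its mean square is at most $C\tau(a_{m-k}+\sqrt\tau)\le C_k\nu$.

Altogether $\varepsilon\le C_kh_0^3$. Choosing first $k$ and then $t/h_0^3$ large in \eqref{eq:loo} shows that $\gamma/h_0^3$ is bounded in probability.

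\medskip\noindent\textit{Step 3: a clean test point.} The same conclusion holds with $-\xi$ in place of $\xi$. We have $|\sigma(t+t')+\sigma(t-t')-2\sigma(t)|\le|t'|\,\one\{|t|\le|t'|\}$. So \eqref{eq:cone} gives
\[
\E\big\|\z_x-\tfrac12(\z_{x+\xi}+\z_{x-\xi})\big\|^2\le C\tau^{3/2}\le C\nu\le Ch_0^3 .
\]
Since $\Gamma(x)$ is the squared distance from $\z_x$ to the row space of $\Z_\xi$, the triangle inequality finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:bias}}\label{app:bias}
\begin{proof}
Let $\beta_k=s^{-1/2}\psi(w_k)\one\{\|w_k\|_\infty\le L\}$ and $e(x)=f_*(x)-\z_x^T\beta$. Then $\E\|\beta\|^2\le1$. For each $x$, the variance of $e(x)$ over the neurons is at most $4L^2/s$, and its mean is negligible by the Cauchy--Schwarz inequality. Since $s\ge n$, with probability at least $1-C/L$,
\[
\|\beta\|^2\lesssim1,\qquad\E_xe(x)^2\lesssim1/n,\qquad\sum_ie(x_i)^2\lesssim1 .
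\]
On $\Omega$, \eqref{eq:scales} gives $\|\Z_\xi-\Z\|_F^2\le nL^2\tau\lesssim1$. Writing $p=p(x)$, we have
\[
f_*(x)-\sum_ip_if_*(x_i)=e(x)-\sum_ip_ie(x_i)+\beta^T(\z_x-\Z_\xi^Tp)+\beta^T(\Z_\xi-\Z)^Tp .
\]
Thus $\B\lesssim1/n+\E_x\Gamma(x)+\E_x\|p(x)\|^2$. The theorem follows from \eqref{eq:both} and $\nu\le1$.
\end{proof}

\section{Proofs of Corollaries \ref{cor:geo} and \ref{cor:all}}\label{app:cor}
\begin{proof}[Proof of Corollary \ref{cor:geo}]
Here $a_j=2^{-(j-1)/D}$. Hence $\delta\asymp(d/n)^{1/D}$, $h_0\asymp n^{-1/D}$, and $N(h)\asymp h^{-D}$ for $h_0\le h\le1$. In (i), $\tau=h_0^3/\delta\asymp n^{-2/D}d^{-1/D}$ and $h_\xi=h_0$. The claims follow from \eqref{eq:law} and Theorem \ref{thm:low}(b).

For (ii), let $j$ be the largest level with $n2^{-j}a_j\ge\delta$, and take $\tau=a_j^2$. Then $\ell=j$, so Assumption \ref{a4} holds and $\nu\ge h_0^3$. We have $h_\xi^{1+D}\asymp\delta/n$, so $N(h_\xi)/n\asymp d^{-1/(1+D)}$. This is smaller than $N(1/s_*)/n\asymp d^{-(1-D)}$, and \eqref{eq:law} applies.
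\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
(i) Monotonicity is clear. We have $2^m\le N_s\le2^{j_n}$, and an interval $[h/2,h)$ contains at most one $a_j$.

(ii) Extend $g$ to $[0,\infty)$ by constants. For small $\theta>0$, put
\[
G(\kappa)=(1-2\theta)\min\{\kappa,\,1+2\theta+g(\kappa)\}+\theta\kappa .
\]
Then $G(0)=0$, and all difference quotients of $G$ lie in $[\theta,1-\theta]$. Define $a_j=n^{-\kappa_j}$ by $n^{G(\kappa_j)}=2^{j-1}$. Assumption \ref{a3} holds with $\rho_0=2^{-1/\theta}$ and $\rho_1=2^{-1/(1-\theta)}$, and $N(n^{-\kappa})\asymp n^{G(\kappa)}$.

Since $g\ge-\alpha$, we have $G(1-\alpha+2\theta)=(1-\theta)(1-\alpha+2\theta)\ge1-\alpha$. Thus $1/\delta\le n^{1-\alpha+2\theta}$ and $s_*\le n^{1+2\theta}$. Choose $\nu=h_0^3$. For $\kappa>1+2\theta$, \eqref{eq:law} gives $R(\tilde\beta)\approx\V\approx n^{\min\{G(\kappa),1\}-1}$. On $[1,\kappa_{\max}]$, this exponent is within $(2+\kappa_{\max})\theta$ of $g(\kappa)$. Taking $\theta$ small completes the proof.
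\end{proof}

\section{Concentration Inequalities}\label{app:conc}
The first lemma follows from \cite[Theorem 1.1]{tropp}. Its scalar case covers binomial variables.

\begin{lma}\label{lma:chernoff}
Let $X$ be a sum of independent positive semidefinite $q\times q$ matrices of norm at most $B$. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $\E X$. Then
\[
\Pb\big(\lambda_{\min}(X)\le\mu_-/2\big)\le q\,e^{-\mu_-/(8B)},\qquad
\Pb\big(\|X\|\ge t\big)\le q\,2^{-t/B}\quad\text{for }t\ge6\mu_+ .
\]
\end{lma}

The second is \cite[Theorem II.13]{ds}.

\begin{lma}\label{lma:gauss}
Let $q\ge q'$. With probability at least $1-2e^{-t^2/2}$, all singular values of a $q\times q'$ matrix with i.i.d.\ standard normal entries lie within $\sqrt{q'}+t$ of $\sqrt q$.
\end{lma}

\end{document}
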